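# Adaptive Stochastic Mirror Descent Under Constraints: Convergence, Failure, and a Sharp Exponent on Boxes

Claude

*Autonomous unpublished manuscript*

**Abstract**—Stochastic mirror descent (SMD) for constrained tensor decomposition is run in practice with coordinate-wise AdaGrad step sizes. Pu, Ibrahim, Fu and Hong left the convergence of this method open. We answer the question for nonconvex objectives that are bounded below and have Lipschitz gradients. We assume bounded unbiased gradient estimates and separable strongly convex kernels with a doubling property. The squared stationarity residual, averaged over $T$ iterations, behaves in three ways.

1. On a general closed convex set, the residual can stay bounded away from zero forever, even with exact gradients and the Euclidean kernel. If the Hessian is also Lipschitz, its expectation is $O(T^{-1/12})$ on every closed convex set. This covers fiber-sampled tensor decomposition with compact convex constraints.
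2. On a box, its expectation is $O(T^{-1/3}\log T)$, and the exponent is sharp. On one fixed problem in three variables, projected AdaGrad needs $\Omega(\varepsilon^{-6})$ iterations to become $\varepsilon$-stationary and drives the objective to $+\infty$, with high probability. The usual complexity is $\tilde O(\varepsilon^{-4})$.
3. On a box, a sufficiently smooth barrier kernel restores the rate $O(T^{-1/2}\log T)$ for the residual in its own geometry.

Both counterexamples use unbounded constraint sets, and neither is a tensor decomposition objective.

## I. Introduction

*Canonical polyadic decomposition* (CPD) of count and binary data combines non-Euclidean losses with constraints on the factors, such as nonnegativity or the probability simplex. The `SmartCPD` algorithm of Pu, Ibrahim, Fu and Hong [1] handles both. It samples a few fibers of the tensor and takes a mirror descent step on one factor.

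The theory in [1] gives a $1/\sqrt T$ rate when all coordinates share one prescribed step size. Most of the experiments in [1] instead use the coordinate-wise AdaGrad rule [2], [3]. Section IV of [1] names the analysis of constrained SMD with such steps as an open problem.

It is natural to expect that adaptivity costs only a logarithm. This is so for nonconvex problems without constraints, and AdaGrad was designed for convex problems with constraints. We show that the expectation is wrong when nonconvexity and constraints occur together.

### A. Prior Works

For unconstrained smooth problems, coordinate-wise AdaGrad has rate $O(T^{-1/2}\log T)$ for the squared gradient norm [4], [5]. Recent work treats heavy-tailed noise [6]. With constraints and a *scalar* step size, the exponent $1/2$ holds without mini-batching for projected stochastic gradient descent (SGD) [7] and for SMD [8], [9], [1].

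The closest result is by Alacaoglu, Malitsky and Cevher [10], who obtain the exponent $1/2$ for constrained AMSGrad and for scalar AdaGrad. In those methods, the step sizes of different coordinates have bounded ratios. In coordinate-wise AdaGrad, the ratio can grow like $\sqrt t$. Other adaptive methods for constrained problems are analyzed with large mini-batches [11], or with a modified iteration and extra conditions on the gradient error [12]. The well-known failure of Adam [13] comes from forgetting past gradients, which AdaGrad does not do.

**Table I.** Rates for the squared residual, with logarithms omitted.

| Step sizes | Constraints | Kernel | Rate | Reference |
|---|---|---|---|---|
| Scalar | convex | general | $T^{-1/2}$ | [1], [7]–[9] |
| AMSGrad | convex | Euclidean | $T^{-1/2}$ | [10] |
| AdaGrad | none | Euclidean | $T^{-1/2}$ | [4], [5] |
| AdaGrad | convex | general | $T^{-1/12}$ with a Lipschitz Hessian | **Theorem 1** |
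| AdaGrad | convex | Euclidean | may fail without one | **Theorem 3** |
| AdaGrad | box | general | $T^{-1/3}$, sharp for the Euclidean kernel | **Theorems 2 and 4** |
| AdaGrad | box | smooth barrier | $T^{-1/2}$ | **Theorem 2** |

### B. Contributions

All statements below are under Assumptions 1 and 2 of Section II.

• **Convergence of the unmodified method:** With a Lipschitz Hessian, the averaged residual of adaptive SMD tends to zero at a polynomial rate on every closed convex set. No tuning or growing batch is needed. This answers the question of [1] for compact convex constraints.

• **Failure under the standard smoothness assumption:** A Lipschitz gradient is not enough, even for the original projected AdaGrad method with exact gradients.

• **The exact exponent on boxes:** The worst-case complexity of projected AdaGrad is $\tilde\Theta(\varepsilon^{-6})$. Barrier kernels avoid this slowdown, which gives a provable reason to prefer a mirror step to a projection when step sizes are adaptive.

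The upper bounds use the forward–backward envelope [14] with weights chosen for AdaGrad. The first counterexample fits a function to prescribed iterates, as in [15]. The second is modeled on the Brownian ratchets of statistical physics [16].

### C. Notation

For a vector $w$ of positive weights, $\|x\|_w^2=\sum_iw_ix_i^2$, and $w^{-1}$ is the entry-wise inverse. We write $a_+=\max\{a,0\}$ and $a_-=\max\{-a,0\}$. A *box* is a product of closed intervals, which may be unbounded. The relation $a\lesssim b$ means $a\le Cb$, where $C$ may depend on the problem and its dimension but not on $t$ or $T$. We write $a\asymp b$ if both $a\lesssim b$ and $b\lesssim a$.

## II. Adaptive SMD Under Constraints

Consider minimizing $F$ over a closed convex set $\mathcal A\subseteq\mathbb R^d$. Given scalar kernels $\phi_i$, define
$$D_i(a,a')=\phi_i(a)-\phi_i(a')-\phi_i'(a')(a-a'),\qquad D_w(u,x)=\sum_iw_iD_i(u_i,x_i).$$
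We write $D$ when all weights equal one. With gradient estimates $\hat g_t$ and a constant $b>0$, the method is
$$x_{t+1}=\arg\min_{u\in\mathcal A}\ \langle\hat g_t,u\rangle+D_{\Gamma_t}(u,x_t),\qquad S_{t,i}=\Big(b+\sum_{s<t}\hat g_{s,i}^2\Big)^{1/2}.\tag{1}$$
The rule in [1] is $\Gamma_t=S_t$, and the usual AdaGrad rule is $\Gamma_t=S_{t+1}$. All our results hold for both. The Euclidean kernel $a^2/2$ gives *projected AdaGrad*. A fixed learning rate can be absorbed into the kernel, or removed by rescaling $x$ and $F$.

**Assumption 1.** On $\mathcal A$, the function $F$ is bounded below and $\nabla F$ is Lipschitz. Given the past, $\hat g_t$ has mean $g_t:=\nabla F(x_t)$. Moreover, $\|\hat g_t\|\le G$ almost surely.

**Assumption 2.** Each $\phi_i$ is closed and convex. It is $C^3$ on the interior $J_i$ of its domain, and $|\phi_i'|\to\infty$ at finite endpoints of $J_i$. With $J=\prod_iJ_i$, we have $\mathcal A\subseteq\bar J$ and $x_0\in\mathcal A\cap J$. There are $\sigma>0$ and $\kappa\ge2$ such that
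$$\phi_i''(x_i)\ge\sigma,\qquad\phi_i''\big(x_i+\theta(u_i-x_i)\big)\le\kappa\,\phi_i''(x_i)\tag{2}$$
for all $x\in\mathcal A\cap J$, $u\in\mathcal A$ and $\theta\in[0,1/2]$.

The iterates then stay in $J$. The assumptions cover the following cases.

• **Kernels:** The Euclidean kernel satisfies Assumption 2 on every closed convex set. So do $a\log a$, $-\log a$ and $a^{-q}$ with $q>0$, on bounded convex subsets of the nonnegative orthant and with $x_0>0$. For these kernels, the second condition in (2) follows from $x_i+\theta(u_i-x_i)\ge x_i/2$.

• **Fiber-sampled CPD:** Let $x$ collect the $N$ factor matrices, each constrained to a compact convex set. Take any loss in [1, Table II], with its positive smoothing constant and with nonnegative factors where the loss requires them. Every entry's loss is then $C^\infty$ near $\mathcal A$. Let $\hat g_t$ be the sampled block gradient, padded with zeros. It is bounded, and it is unbiased for the CPD objective divided by $N$. Iteration (1) is adaptive `SmartCPD`.

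We measure stationarity by
$$\mathcal G(x)=\max_{u\in\mathcal A}\Big\{\langle\nabla F(x),x-u\rangle-\tfrac12\sum_i\phi_i''(x_i)(u_i-x_i)^2\Big\}.\tag{3}$$
A point $x\in\mathcal A\cap J$ is stationary if and only if $\mathcal G(x)=0$. We call $x$ *$\varepsilon$-stationary* if $\mathcal G(x)\le\varepsilon^2$. On a box, the maximum splits over coordinates as $\mathcal G=\sum_i\mathcal G_i$.

**Remark 1.** For the Euclidean kernel, (3) is the standard forward–backward residual (see [9]). It is at least $\frac12\|x-\mathrm{Proj}_{\mathcal A}(x-\nabla F(x))\|^2$. For barrier kernels, it discounts coordinates near the boundary of $J$. As with other Bregman measures, a small value there need not certify the Karush–Kuhn–Tucker sign conditions [17].

## III. Proposed Approach

### A. Preliminaries

Put $\Delta_t=x_{t+1}-x_t$ and $e_t=\|\hat g_t\|_{S_t^{-1}}^2$. The first lemma collects standard estimates.

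**Lemma 1.** *For every $u\in\mathcal A$ with $D(u,x_t)<\infty$,*
$$D_{\Gamma_t}(u,x_{t+1})-D_{\Gamma_t}(u,x_t)\le\langle\hat g_t,u-x_t\rangle+\frac{e_t}{2\sigma},\qquad\|\Delta_t\|_{S_t}^2\le\frac{e_t}{\sigma^2}.\tag{4}$$
*On a box, (4) holds for each coordinate separately. Moreover, $S_{t+1,i}\lesssim S_{t,i}\lesssim\sqrt{t+1}$. On every sample path and for every $\tau$,*
$$\sum_{t<\tau}\frac{\hat g_{t,i}^2}{S_{t,i}}\lesssim S_{\tau,i},\qquad\sum_{t<\tau}\frac{\hat g_{t,i}^2}{S_{t,i}^{3/2}}\lesssim S_{\tau,i}^{1/2},\qquad\sum_{t<\tau}\frac{\hat g_{t,i}^2}{S_{t,i}^2}\lesssim\log(\tau+2).\tag{5}$$

**Lemma 2.** *For $w\ge1$ and $x\in\mathcal A\cap J$,*
$$\max_{u\in\mathcal A}\big\{\langle\nabla F(x),x-u\rangle-wD(u,x)\big\}\ge\frac{\mathcal G(x)}{\kappa w}.$$
*On a box, this also holds for each coordinate separately.*

*Proof:* See Appendix A.

### B. Controlling the Variation of the Gradient

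The analyses in [1], [7], [8], [10] use a Moreau envelope. Its proximal term must be proportional to the algorithm's metric and must dominate the curvature of $F$. If one coordinate has $S_{t,i}=O(1)$ and another has $S_{t,i}\asymp\sqrt t$, the resulting noise term is as large as the descent term.

We linearize $F$ inside the envelope, which removes the curvature requirement. The price is an error involving $g_{t+1}-g_t$, and AdaGrad itself controls this error. A coordinate with a large accumulator contributes little in the dual norm. A coordinate with a small accumulator has seen only small gradients.

**Lemma 3.** *For $T\ge1$,*
$$\mathbb E\sum_{t<T}\|g_{t+1}-g_t\|_{S_t^{-1}}^2\lesssim T^{1/4}.$$

*Proof:* See Appendix A.

## IV. Convergence Analysis

**Theorem 1.** *Suppose that Assumptions 1 and 2 hold and that $\nabla^2F$ is Lipschitz on $\mathcal A$. Then, for every $b>0$,*
$$\frac1T\sum_{t<T}\mathbb E\,\mathcal G(x_t)\lesssim T^{-1/12},$$
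*and $\liminf_t\mathcal G(x_t)=0$ almost surely.*

*Proof:* See Appendix B.

By Section II, the theorem applies to adaptive `SmartCPD` with compact convex constraints and any number of fibers per iteration. We do not claim that the exponent $1/12$ is optimal.

On a box, each coordinate can have its own envelope weight. Taking this weight of order $S_{t,i}^{1/3}$ gives a faster rate with no assumption on the Hessian.

**Theorem 2.** *Suppose that Assumptions 1 and 2 hold, that $\mathcal A$ is a box, and that $T\ge2$.*

*1) For every $b>0$,*
$$\frac1T\sum_{t<T}\mathbb E\,\mathcal G(x_t)\lesssim T^{-1/3}\log T.$$

*2) Suppose also that the iterates stay in the interior of $\mathcal A$ almost surely, and that $|\phi_i'''|\lesssim(\phi_i'')^3$ there. Then the bound improves to $T^{-1/2}\log T$.*

*Proof:* See Appendix C.

The extra hypotheses of part 2 hold automatically for these kernels:

- $a\log a+(1-a)\log(1-a)$ on $[0,1]$;
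- $a\log a+a^2/2$ on $[0,\infty)$;
- $a^2/2$ on $\mathbb R$.

Part 2 also covers $a\log a$ on the orthant under the assumption of [1] that the iterates lie in a fixed compact set. In that case one adds upper bounds that are never reached.

## V. Counterexamples

Both examples use the Euclidean kernel and three coordinates $(y,z,v)$. The coordinate $v$ is unconstrained, so $\mathcal G\ge\frac12(\partial_vF)^2$. We bound $|\partial_vF|$ from below, so the conclusions also hold for the projected gradient norm.

### A. General Convex Constraints

A constraint can move a coordinate whose own gradient is zero. The accumulator of that coordinate never grows, and the method never detects the curvature that it steps over.

**Theorem 3.** *For every $b>0$, there are a closed convex set $\mathcal A\subset\mathbb R^3$, a point $x_0\in\mathcal A$, and a bounded $C^\infty$ function $F$ with bounded gradient and Hessian, such that projected AdaGrad with exact gradients has $\partial_vF(x_t)=-1$ for every $t$.*

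*Proof:* See Appendix D.

### B. Box Constraints

**Theorem 4.** *Let $\mathcal A=[0,1]\times[0,\infty)\times\mathbb R$, and let*
$$\hat g_t=\nabla F(x_t)-(\xi_t,0,\xi_t'),$$
*where the $\xi_t$ and $\xi_t'$ are independent uniform signs. For every $b>0$ and $\delta\in(0,1)$, there are a function $F$ satisfying Assumption 1, a point $x_0$, and constants $c_*,t_*>0$ with the following property. With probability at least $1-\delta$, projected AdaGrad satisfies*
$$|\partial_vF(x_t)|\ge c_*(t+1)^{-1/6}\quad\text{for all }t\ge0,\qquad F(x_t)\ge c_*t^{1/6}\quad\text{for all }t\ge t_*.$$

*Proof:* See Appendix E.

On this event, no iterate is $\varepsilon$-stationary before time $\Omega(\varepsilon^{-6})$. The function does not depend on $\varepsilon$ or on a time horizon. The bound matches part 1 of Theorem 2 up to a logarithmic factor.

The idea behind the proof is as follows. Write $\ell=t^{-1/6}$.

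1. Noise makes $y$ bounce off the wall $y=0$ against a slope of order $\ell$. It reaches heights of order $\ell^2$ in about $\ell^{-2}$ steps.
2. The $z$-axis is divided into cells of length $\ell$. The first half of a cell slopes downward when $y$ is low, and the second half slopes downward when $y$ is high. One-way regions between the halves keep $z$ from sliding back.
3. Each cell ends higher than it starts, by about $\ell^3$. Thus $z$ climbs, although it always follows its exact negative partial derivative.
4. This derivative is only of order $\ell^2$, but AdaGrad normalizes it. So $z$ crosses a cell in about $\ell^{-2}$ steps and gains about $\ell^5$ per step.
5. Descending in $v$ along a slope of order $\ell$ loses about $\ell^2t^{-1/2}=\ell^5$ per step. The gain in $z$ can therefore pay for this descent forever.

**Remark 2.** On the same problem, the barrier kernels listed after Theorem 2, started at an interior point, give
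$$\frac1T\sum_{t<T}\mathbb E(\partial_vF(x_t))^2\lesssim T^{-1/2}\log T.$$
For projected AdaGrad, the same quantity is $\Omega(T^{-1/3})$. The separation therefore does not come from measuring the two methods differently.

## VI. Conclusion

With a Lipschitz Hessian, adaptive SMD drives its averaged residual to zero on every closed convex set. This justifies adaptive `SmartCPD` under compact convex constraints. With only a Lipschitz gradient, projected AdaGrad can fail on a general convex set, and on boxes its worst-case exponent is exactly $1/3$. Smooth barrier kernels recover the exponent $1/2$ on boxes.

The best exponent in Theorem 1 remains open. We also do not know whether the slowdown occurs on a fixed compact set or for a CPD objective.

---

# Supplementary Materials

## Appendix A: Proofs of Lemmas 1–3

*Lemma 1.* The optimality condition for (1) and the three-point identity for Bregman divergences give
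$$D_{\Gamma_t}(u,x_{t+1})-D_{\Gamma_t}(u,x_t)\le\langle\hat g_t,u-x_t\rangle-\langle\hat g_t,\Delta_t\rangle-D_{\Gamma_t}(x_{t+1},x_t).$$
The last divergence is at least $\frac\sigma2\|\Delta_t\|_{S_t}^2$, so Young's inequality gives the first part of (4). Taking $u=x_t$ gives $\sigma\|\Delta_t\|_{S_t}^2\le-\langle\hat g_t,\Delta_t\rangle$, which implies the second part. On a box, (1) separates over coordinates, and the same argument applies to each.

Next, $S_{t+1,i}^2\le(1+G^2/b)S_{t,i}^2$ and $S_{t,i}^2\le b+G^2t$. Since $\hat g_{t,i}^2=S_{t+1,i}^2-S_{t,i}^2$,
$$\frac{\hat g_{t,i}^2}{S_{t,i}^{\,q}}\lesssim\int_{S_{t,i}}^{S_{t+1,i}}s^{1-q}\,ds,\qquad q\in\{1,\tfrac32,2\}.$$
Summing over $t$ proves (5). ∎

*Lemma 2.* Let $\bar u$ attain the maximum in (3). Put $\theta=1/(\kappa w)\le1/2$ and $u=x+\theta(\bar u-x)$. By (2),
$$wD(u,x)\le\frac\theta2\sum_i\phi_i''(x_i)(\bar u_i-x_i)^2.$$
The objective at $u$ is therefore at least $\theta\,\mathcal G(x)$. ∎

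*Lemma 3.* Fix $i$, put $\gamma=T^{1/4}$, and split the times according to the size of $S_{t,i}$.

Since $\nabla F$ is Lipschitz, (4) gives $(g_{t+1,i}-g_{t,i})^2\lesssim e_t$. By (5), the times with $S_{t,i}>\gamma$ contribute $O(\sqrt T/\gamma)$.

At the other times, use $(g_{t+1,i}-g_{t,i})^2\le2g_{t+1,i}^2+2g_{t,i}^2$ and $S_{t+1,i}\le CS_{t,i}$. Their contribution is at most a constant times
$$\sum_{t\le T}\mathbf 1\{S_{t,i}\le C\gamma\}\,\frac{g_{t,i}^2}{S_{t,i}}.$$
The value $S_{t,i}$ is known before $\hat g_t$ is drawn. By the conditional Jensen inequality, replacing $g_{t,i}$ with $\hat g_{t,i}$ can only increase the expectation. Applying (5) up to the first time that $S_{t,i}$ exceeds $C\gamma$ bounds the new sum by $O(\gamma)$. Both contributions are $O(T^{1/4})$. ∎

## Appendix B: Proof of Theorem 1

Fix $T\ge2$ and put $K=T^{1/12}$. Define
$$\Psi_t=\max_{u\in\mathcal A}\Big\{\langle g_t,x_t-u\rangle-\frac1KD_{S_t}(u,x_t)\Big\}.$$
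Let $u_t$ be the maximizer and $A_t=\langle g_t,x_t-u_t\rangle$. Since $\Psi_t\ge0$,
$$KA_t\ge D_{S_t}(u_t,x_t)\ge\frac\sigma2\|u_t-x_t\|_{S_t}^2.\tag{6}$$
Also $A_t\lesssim\|u_t-x_t\|_{S_t}$. Hence
$$\|u_t-x_t\|_{S_t}\lesssim K,\qquad0\le\Psi_t\le A_t\lesssim K,\qquad D_{S_t}(u_t,x_t)\lesssim K^2.\tag{7}$$

Let $P_t=F(x_t)-\Psi_t$ and $d_t=g_{t+1}-g_t$. Using $u_t$ as a trial point for $\Psi_{t+1}$ gives
$$\begin{aligned}P_{t+1}-P_t\le{}&\big[F(x_{t+1})-F(x_t)-\langle g_t,\Delta_t\rangle\big]+\langle d_t,u_t-x_{t+1}\rangle\\&+\frac1K\big[D_{S_{t+1}}(u_t,x_{t+1})-D_{S_t}(u_t,x_t)\big].\end{aligned}\tag{8}$$

**First line of (8).** Since the Hessian is Lipschitz, the trapezoid rule shows that the bracket equals $\frac12\langle d_t,\Delta_t\rangle+O(\|\Delta_t\|^3)$. Put $q_t=\|d_t\|_{S_t^{-1}}^2$. By (4), (6) and Young's inequality, the line is at most
$$\sqrt{q_t}\,\big(\|u_t-x_t\|_{S_t}+\|\Delta_t\|_{S_t}\big)+Ce_t^{3/2}\le\frac{A_t}{2K}+C\Big(K^2q_t+\frac{e_t}{K^2}+e_t^{3/2}\Big).$$

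**Second line of (8).** The bracket equals
$$D_{\Gamma_t}(u_t,x_{t+1})-D_{\Gamma_t}(u_t,x_t)+D_{S_{t+1}-S_t}(u_t,x'),$$
where $x'=x_{t+1}$ if $\Gamma_t=S_t$, and $x'=x_t$ if $\Gamma_t=S_{t+1}$. In both cases, (4) and (7) give $D_{S_t}(u_t,x')\lesssim K^2$.

Put $\beta_t=\sum_i\hat g_{t,i}^2/S_{t,i}^2$. Then $S_{t+1}-S_t\le\beta_tS_t$ entry-wise. By (4), the second line is at most
$$\frac1K\langle\hat g_t,u_t-x_t\rangle+C\Big(\frac{e_t}K+K\beta_t\Big).$$
The first term has conditional mean $-A_t/K$.

**Summation.** By (5) and the bound $\|\hat g_t\|\le G$,
$$\sum_{t<T}e_t\lesssim\sqrt T,\qquad\sum_{t<T}e_t^{3/2}\lesssim\sum_i\sum_{t<T}\frac{\hat g_{t,i}^2}{S_{t,i}^{3/2}}\lesssim T^{1/4},\qquad\sum_{t<T}\beta_t\lesssim\log T.$$
Since $F$ is bounded below, (7) gives $P_0-P_T\lesssim K$. Summing (8) and applying Lemma 3 yields
$$\sum_{t<T}\frac{\mathbb EA_t}K\lesssim K\log T+\frac{\sqrt T}K+K^2T^{1/4}\lesssim T^{5/12}.$$

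Choose $C\ge1$ with $S_{t,i}\le C\sqrt T$ for all $t\le T$. Lemma 2 with $w=C\sqrt T/K$ gives
$$A_t/K\ge\Psi_t/K\gtrsim\mathcal G(x_t)/\sqrt T.$$
This proves the rate. It also shows that $\mathbb E\min_{T/2\le t<T}\mathcal G(x_t)\to0$, so Fatou's lemma gives the almost sure statement. ∎

## Appendix C: Proof of Theorem 2

On a box, Lemma 1 gives $|\Delta_{t,i}|\lesssim|\hat g_{t,i}|/S_{t,i}$. By (5) and the Lipschitz continuity of $\nabla F$,
$$\sum_{t<T}\big(\|\Delta_t\|^2+\|g_{t+1}-g_t\|^2\big)\lesssim\log T.\tag{9}$$
The descent lemma and the lower bound on $F$ then give
$$\sum_{t<T}\langle g_t,\Delta_t\rangle\ge-C\log T.\tag{10}$$
In the rest of the proof, we fix a coordinate $i$ and omit its index from vectors.

**Part 1.** Put $w_t=1+S_t^{1/3}$, and define
$$\Psi_t=\max_u\{g_t(x_t-u)-w_tD_i(u,x_t)\},$$
where $u$ ranges over the $i$th interval of the box. Let $u_t$ be the maximizer and $A_t=g_t(x_t-u_t)$. As in (6),
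$$A_t\ge w_tD_i(u_t,x_t)\ge\frac\sigma2w_t(u_t-x_t)^2.\tag{11}$$
Thus $w_t|u_t-x_t|$, $\Psi_t$ and $D_i(u_t,x_t)$ are $O(1)$. By (4), so is $D_i(u_t,x_{t+1})$.

Put $d_t=g_{t+1}-g_t$. Using $u_t$ as a trial point for $\Psi_{t+1}$ gives
$$\begin{aligned}g_t\Delta_t+\Psi_t-\Psi_{t+1}\le{}&d_t(u_t-x_{t+1})+w_t\big[D_i(u_t,x_{t+1})-D_i(u_t,x_t)\big]\\&+(w_{t+1}-w_t)D_i(u_t,x_{t+1}).\end{aligned}\tag{12}$$
We bound the three terms on the right. By (11) and Young's inequality, the first is at most
$$\frac{w_tA_t}{2S_t}+\frac{S_t}{\sigma w_t^2}d_t^2+|d_t\Delta_t|.$$
By (4), the second is at most
$$\frac{w_t}{S_t}\hat g_t(u_t-x_t)+C\Big(\frac1{S_t}-\frac1{S_{t+1}}\Big)+Cw_t\frac{\hat g_t^2}{S_t^2}.$$
Here the middle term pays for replacing $\Gamma_t$ by $S_t$, and the leading term has conditional mean $-w_tA_t/S_t$. The third term of (12) is $O(w_{t+1}-w_t)$.

Both $w_t$ and $S_t/w_t^2$ are $O(T^{1/6})$. Sum (12) over times and coordinates, and use (5), (9) and (10). We obtain
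$$\mathbb E\sum_{t<T}\sum_i\frac{w_{t,i}A_{t,i}}{S_{t,i}}\lesssim T^{1/6}\log T.$$
Lemma 2 gives $w_{t,i}A_{t,i}\ge\mathcal G_i(x_t)/\kappa$. Since $S_{t,i}\lesssim\sqrt T$, part 1 follows.

**Part 2.** At interior iterates,
$$x_{t+1}=h\big(\phi_i'(x_t)-\hat g_t/\Gamma_t\big),\qquad h=(\phi_i')^{-1}.$$
The derivatives of $h$ are $1/\phi_i''$ and $-\phi_i'''/(\phi_i'')^3$, evaluated at the corresponding primal point. Both are bounded between consecutive iterates. Taylor's theorem gives
$$g_t\Delta_t\le-\frac{g_t\hat g_t}{\phi_i''(x_t)S_t}+C\Big(\frac1{S_t}-\frac1{S_{t+1}}\Big)+C\frac{\hat g_t^2}{S_t^2}.$$
Take expectations and sum over times and coordinates. By (5) and (10),
$$\mathbb E\sum_{t<T}\sum_i\frac{g_{t,i}^2}{\phi_i''(x_{t,i})S_{t,i}}\lesssim\log T.$$
Finally, $\mathcal G_i(x_t)\le g_{t,i}^2/(2\phi_i''(x_{t,i}))$ and $S_{t,i}\lesssim\sqrt T$. ∎

## Appendix D: Proof of Theorem 3

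We prescribe the iterates and then build the problem around them. If every gradient equals $(-1,0,-1)$, then $\Gamma_t=(\gamma_t,\sqrt b,\gamma_t)$. Here $\gamma_t$ is $\sqrt{b+t}$ or $\sqrt{b+t+1}$, according to the rule used. Set $x_0=0$ and
$$y_{t+1}-y_t=\frac1{2\gamma_t},\qquad z_{t+1}-z_t=h_t:=(4\sqrt b\,\gamma_t)^{-1/2},\qquad v_{t+1}-v_t=\frac1{\gamma_t}.$$
Then $z_t\to\infty$.

**The set.** Let $H$ be the piecewise linear function on $[0,\infty)$ with $H(z_t)=y_t$. Its slope on $[z_t,z_{t+1}]$ is
$$s_t=\frac1{2\gamma_th_t}=2\sqrt b\,h_t.$$
These slopes decrease, so $H$ is concave. Hence
$$\mathcal A=\{(y,z,v):z\ge0,\ y\le H(z)\}$$
is closed and convex. The vector $(1,-s_t,0)$ is an outer normal to $\mathcal A$ at $x_{t+1}$.

**The function.** Fix a $C^\infty$ function $\chi$ on $[0,1]$ that equals $0$ near $0$ and $1$ near $1$. Put $U(z)=0$ for $z\le0$, and
$$U(z)=y_t+v_t+6\sqrt b\,h_t^2\,\chi\Big(\frac{z-z_t}{h_t}\Big),\qquad z\in[z_t,z_{t+1}].$$
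The pieces join smoothly because $6\sqrt b\,h_t^2=3/(2\gamma_t)$. Both $U'$ and $U''$ are bounded, and $U'(z_t)=0$. Therefore
$$F(y,z,v)=\tanh\big(U(z)-y-v\big)$$
has the stated regularity, and $\nabla F(x_t)=(-1,0,-1)$ for all $t$.

**The iteration.** We have
$$-\nabla F(x_t)-\mathrm{diag}(\Gamma_t)(x_{t+1}-x_t)=\big(\tfrac12,-\sqrt b\,h_t,0\big)=\tfrac12(1,-s_t,0).$$
This is the optimality condition for (1). By induction, the method generates the prescribed points. ∎

## Appendix E: Proof of Theorem 4

In this appendix, numbered constants and the constants hidden by $\lesssim$ and $\asymp$ depend only on $b$. The construction has several parameters, chosen in this order:

1. $\lambda$ and $\theta$, depending on $b$;
2. $c$, depending on $b$;
3. $v_0$, then $j_1\ge3$, then $B$, which may also depend on $\delta$.

### Construction

**Cells.** Partition $[0,\infty)$ into consecutive *stages* $j=j_1,j_1+1,\ldots$. Stage $j$ consists of $\lceil\theta16^j\rceil$ *cells* of length $2^{-j}$. For a point $z$, let $\ell=\ell(z)$ be the length of its cell and $\zeta\in[0,1)$ its relative position in that cell.

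Fix a smooth function $p:[0,1]\to[0,1]$ that vanishes outside $[0.1,0.9]$ and equals $1$ on $[0.4,0.6]$. Require that it is nondecreasing on $[0,1/2]$ and nonincreasing on $[1/2,1]$. Fix also a smooth function $\rho$ on $[0,\infty)$ with $0\le\rho'\le1$, such that $\rho(s)=s$ on $[0,1]$ and $\rho$ is constant on $[2,\infty)$.

Let $m(z)$ decrease linearly from $4\ell^2$ to $\ell^2$ across the first cell of each stage, and let it equal $\ell^2$ on the other cells. Then $m$ is Lipschitz. For $\lambda\in(0,1/4]$, define
$$U(0)=0,\qquad U'(z)=\lambda\big[5\ell^2(p'(\zeta))_--m(z)\big].$$
Across each cell, $U$ increases by at least $\lambda\ell^3$. Within a cell, it is never more than $4\lambda\ell^3$ below its value at the left endpoint.

**Clock.** The coordinate $v$ will keep track of time. For $c\in(0,1]$, put $r(v)=\sqrt{v/c}$ when $v\ge64/c$. Extend $r$ smoothly to $\mathbb R$ so that $r\ge4/c$, $0\le r'\le1/8$, and $r''$ is bounded.

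**Objective.** Define
$$F(y,z,v)=\psi\big(U(z)-c^2r(v)\big)+\frac y{r(v)}+\lambda\ell^2\rho(y/\ell)\,p(\zeta).\tag{13}$$
Here $\psi$ is smooth, $0\le\psi'\le1$, $\psi(s)=s$ for $s\ge-B$, and $\psi$ is constant for $s\le-B-1$.

The last term of (13) vanishes near the ends of each cell, and its first and second derivatives are bounded uniformly in $\ell$. The function $U'$ is bounded and Lipschitz. Thus $F$ is bounded below on $\mathcal A$, and its gradient is bounded and Lipschitz. Assumption 1 holds.

Start at $x_0=(0,0,v_0)$. We analyze the iteration with $\psi$ replaced by the identity, and show in Step 5 that this does not change the trajectory on the good event. The partial derivatives are then
$$\partial_yF=\frac1r+\lambda\ell\rho'(y/\ell)p(\zeta),\qquad-\partial_vF=\Big(c^2+\frac y{r^2}\Big)r',$$
$$-\partial_zF=\begin{cases}\lambda\big[m-\ell\rho(y/\ell)\,p'(\zeta)\big],&\zeta<1/2,\\[2pt]\lambda\big[m+(\ell\rho(y/\ell)-5\ell^2)\,|p'(\zeta)|\big],&\zeta\ge1/2.\end{cases}\tag{14}$$
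Both $|\partial_yF|$ and $|\partial_vF|$ are at most $1/2$. Hence, on every sample path,
$$S_{t,i}\asymp\sqrt{t+1},\qquad S_{t+1,i}-S_{t,i}\lesssim(t+1)^{-1/2},\qquad i\in\{y,v\}.\tag{15}$$

### Step 1: $z$ never returns to an earlier half-cell

By (14), $|\partial_zF|\lesssim\lambda\ell$. Since $\Gamma_{t,z}\ge\sqrt b$, we can fix $\lambda$ so that every step of $z$ has length at most $\ell(z_t)/10$. A step to the left requires $p'(\zeta)\ne0$, and hence $\zeta\in(0.1,0.4)\cup(0.6,0.9)$. Such a step cannot cross the midpoint or the left endpoint of the cell.

### Step 2: The clock

Let $M_t=\sum_{s<t}\xi_s'/\Gamma_{s,v}$. It differs by at most $b^{-1/2}$ from the martingale $\sum_{s<t}\xi_s'/S_{s,v}$. By (15), Azuma's inequality and a union bound, there is a constant $C_\delta$, depending only on $b$ and $\delta$, such that
$$|M_t|\le C_\delta+t^{1/6}\quad\text{for all }t\tag{16}$$
with probability at least $1-\delta/3$. We work on this event.

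Put $\bar v_t=v_t-M_t$, which is nondecreasing, and take $v_0\ge128/c$. Suppose that $|M_s|\le\bar v_s/2$ for all $s\le t$. At those times, $v_s\ge64/c$ and $v_s\asymp\bar v_s$, so
$$\frac c{2r(v_s)}\le-\partial_vF(x_s)\le\frac c{r(v_s)}.\tag{17}$$
The increment of $(\bar v_s/c)^{3/2}$ is therefore of order $1/\Gamma_{s,v}$. Summing gives
$$(\bar v_{t+1}/c)^{3/2}-(v_0/c)^{3/2}\asymp\sqrt{t+1}.\tag{18}$$
In particular, $\bar v_{t+1}\gtrsim v_0+c(t+1)^{1/3}$. If $v_0$ is large enough in terms of $b$, $c$ and $\delta$, then (16) gives $|M_{t+1}|\le\bar v_{t+1}/2$.

By induction, (17) and (18) hold at all times. Hence there is a time $t_0$, independent of $j_1$, such that
$$r(v_t)\asymp t^{1/6}\quad\text{for }t\ge t_0.\tag{19}$$
The constants in (19) do not depend on $c$.

### Step 3: The size of $y$

By (19), $\partial_yF(x_t)\ge2\gamma_t$ for $t\ge t_0$, where $\gamma_t=c_1t^{-1/6}$. Enlarge $t_0$ so that $S_{t+1,y}-S_{t,y}\le\gamma_t\le1$ for $t\ge t_0$. Since $y\le1$, either step size rule gives
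$$S_{t+1,y}\,y_{t+1}\le(S_{t,y}\,y_t+\xi_t-2\gamma_t)_++\gamma_t.$$
Define
$$W_{t_0}=\sqrt{b+9t_0/4},\qquad W_{t+1}=(W_t+\xi_t-\gamma_t)_+.$$
By induction, $S_{t,y}\,y_t\le1+W_t$ for $t\ge t_0$. The process $W$ depends only on $b$, $t_0$ and the signs $\xi_t$.

Unrolling the recursion gives
$$W_t\le W_{t_0}+\max_{t_0\le s\le t}\sum_{s\le\tau<t}(\xi_\tau-\gamma_t).$$
Since $\mathbb Ee^{\gamma(\xi-\gamma)}\le1$, the maximal inequality applied to the reversed sums yields $\mathbb P(W_t>W_{t_0}+s)\le e^{-\gamma_ts}$. Thus $\mathbb EW_t^4=O(t^{2/3})$ and $\sum_t\mathbb EW_t^4/t^2<\infty$. By the martingale strong law, $\sum_{s\le t}W_s^2\xi_s=o(t)$ almost surely.

For $W\ge0$ and real $h$,
$$(W+h)_+^3\le W^3+3W^2h+3Wh^2+|h|^3.$$
Apply this with $h=\xi_s-\gamma_s$ and sum from $s=t_0$. Almost surely, for all large $t$,
$$3\gamma_t\sum_{s\le t}W_s^2\le12\sum_{s\le t}W_s+9t.$$
The Cauchy–Schwarz inequality then gives $\sum_{s\le t}W_s^2\lesssim t/\gamma_t^2\lesssim t^{4/3}$.

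We have $y_s^2\lesssim(1+W_s^2)/s$ for $s\ge t_0$, and $y_s\le1$ before that. Sum over dyadic intervals. After excluding a further event of probability $\delta/3$, we obtain
$$\sum_{s\le t}y_s^2\le C_1t^{1/3}\quad\text{for all }t\ge t_1.\tag{20}$$
Here $t_1\ge t_0$ is deterministic and does not depend on $j_1$. We require $64^{j_1}\ge t_1$.

### Step 4: $z$ completes each stage on time

We show by induction that, outside an event of probability $\delta/3$,
$$z_t\text{ lies in stage }j\text{ or later whenever }t\ge64^j,\qquad j\ge j_1.\tag{21}$$
This is trivial for $j=j_1$. Suppose it holds up to $j$. Put $\ell=2^{-j}$ and $\mathcal T=[64^j,64^{j+1})$.

**Speed of $z$.** The induction hypothesis gives $\ell(z_t)\le2t^{-1/6}$ for $1\le t<64^{j+1}$. By (14), $|\partial_zF(x_t)|\lesssim y_t+\ell(z_t)^2$. Together with (20), this shows that
$$\Gamma_{t,z}\le C_2/\ell\quad\text{on }\mathcal T.$$
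Put $a=1/(2\max|p'|)$. While $z_t$ is in stage $j$, (14) shows that it advances by at least $\lambda\ell^3/(2C_2)$ in each of two cases:

- $z_t$ is in the first half of a cell and $y_t\le a\ell^2$;
- $z_t$ is in the second half of a cell and $y_t\ge5\ell^2$.

Thus $n=\lceil C_2\lambda^{-1}\ell^{-2}\rceil$ consecutive steps of the appropriate kind finish a half-cell.

**Blocks.** A *block* is a run of $4n$ consecutive times in $\mathcal T$. Call it *ready* if $y\le2\sqrt{C_1}\,\ell^2$ at its start.

Write $Z(s,t)=\sum_{s\le\tau<t}\xi_\tau$. For constants $\eta,H>0$ chosen below, call a block *favorable* if
$$Z(s,t)\le\eta/\ell-H\ell(t-s)\quad\text{for all }s\le t\text{ in its first half},$$
$$Z(s,t)\ge-\eta/\ell+H\ell(t-s)\quad\text{for all }s\le t\text{ in its second half}.$$
Rescale time by $\ell^2$ and space by $\ell$. Both conditions hold if the walk stays within $\eta/2$ of the path with slope $-H$ followed by slope $H$. By Donsker's theorem and the full support of Wiener measure, a block is favorable with probability at least some $\pi_0>0$, for all large $j$. This event is independent of everything before the block.

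**A ready and favorable block finishes a cell.** Let $\bar\Gamma\asymp\ell^{-3}$ be the value of $S_{t,y}$ at the start $s_0$ of the block. By (15), replacing $\Gamma_{t,y}$ by $\bar\Gamma$ changes any sum of unprojected $y$-increments in the block by $O(n^2\ell^9)=O(\ell^5)$. During the block $y=O(\ell)$, so the upper bound $y\le1$ is inactive. By (19) and the induction hypothesis, $0\le\partial_yF\le C_3\ell$.

In the first half, the formula for a walk reflected at zero gives
$$y_t\le\max\Big\{y_{s_0}+\frac{Z(s_0,t)}{\bar\Gamma},\ \max_{s_0\le s\le t}\frac{Z(s,t)}{\bar\Gamma}\Big\}+O(\ell^5).$$
Take $\eta$ small and $H$ large. For $t\ge s_0+n$, the first term in the maximum is negative and the second is at most $a\ell^2/2$. Thus $y_t\le a\ell^2$ throughout the second quarter, once $j$ is large.

In the second half, put $s_1=s_0+2n$. Reflection at zero can only increase $y$, so
$$y_t\ge\frac{-\eta/\ell+(H-C_3)\ell(t-s_1)}{\bar\Gamma}-O(\ell^5).$$
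For large $H$, this is at least $5\ell^2$ throughout the fourth quarter.

Suppose $z$ is in stage $j$ at time $s_0$. By the end of the second quarter, it has reached the midpoint of its cell. By the end of the fourth quarter, it has left that cell. Step 1 ensures that neither gain is lost. The constants $\eta$, $H$ and $\pi_0$ depend only on $b$.

**Counting blocks.** By (20), at most $64^j$ of the $63\cdot64^j$ times in $\mathcal T$ have $y_t>2\sqrt{C_1}\,\ell^2$. So some residue class modulo $4n$ contains the starts of at least $c_216^j$ ready blocks.

For a fixed residue class, the blocks are disjoint and there are $O(16^j)$ of them. Whether a block is ready is known at its start. By Azuma's inequality, except with probability $\exp(-c_316^j)$,
$$\#\{\text{ready and favorable blocks}\}\ge\pi_0\,\#\{\text{ready blocks}\}-\tfrac12\pi_0c_216^j.$$
Take a union bound over the $4n=O(4^j)$ classes and over all $j\ge j_1$. The total failure probability is at most $\delta/3$ when $j_1$ is large.

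Fix $\theta=\pi_0c_2/4$. Some residue class then has at least $2\theta16^j\ge\lceil\theta16^j\rceil$ ready and favorable blocks. Hence $z$ finishes stage $j$ during $\mathcal T$, which completes the induction for (21).

### Step 5: Conclusion

The events of Steps 2–4 hold together with probability at least $1-\delta$. Finishing stage $j$ raises $U$ by at least
$$\theta16^j\cdot\lambda8^{-j}=\lambda\theta\,2^j.$$
By (21), $U(z_t)\ge c_4t^{1/6}$ for all $t\ge t_*:=64^{j_1+1}$, when $j_1$ is large.

The constant $c_4$ and the constants in (19) depend only on $b$. We can therefore choose $c$, before $v_0$ and $j_1$, so small that
$$U(z_t)-c^2r(v_t)\ge\tfrac12c_4t^{1/6}\quad\text{for }t\ge t_*.$$
The steps of the method are bounded, so for $t<t_*$ the left side has a deterministic lower bound. Choose $B>0$ with $-B$ strictly below this bound.

On the good event, every iterate lies in the region where $\psi$ is the identity. The trajectory for (13) is therefore the one analyzed above. The other terms of (13) are nonnegative, so $F(x_t)\ge\frac12c_4t^{1/6}$ for $t\ge t_*$. Finally, (17) and (18) give
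$$|\partial_vF(x_t)|\ge\frac c{2r(v_t)}\ge c_*(t+1)^{-1/6}\quad\text{for all }t\ge0,$$
for a suitable $c_*\in(0,c_4/2]$. ∎
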